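# Identifying near-optimal decisions under polynomial rewards: the sample complexity for every degree and dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many noisy evaluations are needed to identify an $\varepsilon$-optimal decision with probability $1-\delta$ when the mean reward is an unknown polynomial of degree $p$ in $d$ variables. Let $f=\binom{d+p}{p}$ be the number of coefficients. On the unit ball, for all $d\ge1$ and $p\ge3$, we show that the minimax sample complexity is
$$\frac{f}{\varepsilon^2}\Big(d\ln\big(1+\min\{d,p\}\big)+\ln\frac1\delta\Big)$$
up to constants that depend on neither $d$ nor $p$. The upper bound holds on every compact decision set. The lower bound holds for fully adaptive algorithms, and comes from a general inequality on locating a feature vector hidden in a Gaussian parameter. Quadratic rewards are an exception: their sample complexity on the ball is of order $d^2\varepsilon^{-2}\ln(d/\delta)$.

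## 1 INTRODUCTION

Best arm identification asks a learner to find a good decision from as few noisy rewards as possible. With $f$ unrelated arms, order $f\varepsilon^{-2}\ln(1/\delta)$ samples are necessary and sufficient for finding an $\varepsilon$-optimal arm with probability $1-\delta$ [Even-Dar et al., 2002, Mannor and Tsitsiklis, 2004]. For rewards that are linear in $f$ features, the answer at constant confidence lies between $f/\varepsilon^2$ and $f^2/\varepsilon^2$, depending on the set of feature vectors. Maiti et al. [2026] characterized it for non-adaptive algorithms by a Gaussian width. They also showed that adaptivity can save a polynomial factor, so the width does not settle the complexity of a given model.

Bhat and Amballa [2022] considered continuous decisions that enter the reward through a nonlinear feature map, with univariate polynomials as the main example. Their algorithm, VSBAI, samples a volumetric spanner in rounds, and needs $O(f(f+\ln(1/\delta))/\varepsilon^2)$ samples under sub-Gaussian noise. Their model has two dimensions, $d$ for the decision and $f$ for the features. This raises the question of how the optimal sample complexity depends on both.

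For polynomial rewards, the published bounds that we know leave a gap of at least a factor $d$. The general adaptive lower bound is $\Omega(f\varepsilon^{-2}\ln(1/\delta))$ [Maiti et al., 2026]. Huang et al. [2021] show that, at fixed degree, the dimension enters as $d^p$ rather than $d^{p+1}$ for certain low-rank polynomials. On the Boolean cube, van Doornmalen et al. [2026] show that the extra factor $d$ is necessary for estimating a polynomial uniformly, which is a harder task than maximizing it.

In this paper, we determine the sample complexity on the ball for all degrees and dimensions at once. The result is stated in Section 3. Section 4 gives an algorithm that attains the rate on every compact decision set, and Section 5 gives the matching lower bound. Section 6 treats quadratic rewards.

We use the following notation. The Euclidean norm, or the Frobenius norm of a matrix, is $|\cdot|$. The unit ball of $\mathbb R^d$ is $\mathcal B$. The unit sphere of $\mathbb R^{d+1}$ is $\mathcal S$, and $\omega$ is the uniform probability measure on it. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

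## 2 PROBLEM SETUP

Let $\mathcal D\subset\mathbb R^d$ be compact. At epoch $t$, the learner chooses $s_t\in\mathcal D$ using past observations and internal randomization, and observes
$$y_t=g(s_t)+\eta_t .$$
The $\eta_t$ are independent standard Gaussian variables. The mean reward $g=\mu^{\mathrm T}\phi$ is an unknown polynomial, where $\phi$ lists the $f=\binom{d+p}{p}$ monomials of degree at most $p$. At a stopping time $\tau$, the learner returns $\hat s\in\mathcal D$. A decision $s$ is $\varepsilon$-optimal if $g(s)\ge\max_{\mathcal D}g-\varepsilon$.

**Definition 2.1.** Let $\mathcal G$ be the set of polynomials of degree at most $p$ with $|g|\le1$ on $\mathcal D$. An algorithm is $(\varepsilon,\delta)$-PAC if, for every $g\in\mathcal G$, its output is $\varepsilon$-optimal with probability at least $1-\delta$. We write $N(\mathcal D,p,\varepsilon,\delta)$ for the infimum of $\sup_{g\in\mathcal G}\mathbb E_g\tau$ over such algorithms.

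Bhat and Amballa [2022] require an $\varepsilon$-optimal *set* that contains all maximizers. Any point of such a set meets Definition 2.1, so our lower bounds also apply to their criterion.

## 3 THE SAMPLE COMPLEXITY OF $(\varepsilon,\delta)$-PAC ALGORITHMS

Define
$$\Gamma=d\ln\big(1+\min\{d,p\}\big).$$

**Theorem 3.1.** *Let $d\ge1$, $p\ge2$, $0<\varepsilon\le1/200$ and $0<\delta\le1/10$.*

1. *For every compact $\mathcal D\subset\mathbb R^d$, $\;N(\mathcal D,p,\varepsilon,\delta)\le Cf\varepsilon^{-2}(\Gamma+\ln(1/\delta))$.*
2. *If $p\ge3$, then $N(\mathcal B,p,\varepsilon,\delta)\ge cf\varepsilon^{-2}(\Gamma+\ln(1/\delta))$.*
3. *If $p=2$, then $cd^2\varepsilon^{-2}\ln(d/\delta)\le N(\mathcal B,2,\varepsilon,\delta)\le Cd^2\varepsilon^{-2}\ln(d/\delta)$.*

For $p=1$, the expression in parts 1 and 2 is the known rate for linear rewards on the ball (see Maiti et al. [2026]). At constant confidence, the theorem gives the following orders.

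| Regime | $\varepsilon^2N$ on the ball |
|---|---|
| $p=2$ | $d^2\ln(1+d)$ |
| $3\le p\le d$ | $fd\ln p$ |
| $p\ge\max\{3,d\}$ | $fd\ln(1+d)$ |

In particular, a univariate polynomial is exactly as hard, up to constants, as a bandit with $p+1$ arms.

The submitted version of Bhat and Amballa [2022] also states a bound $O(f\varepsilon^{-2}\ln(1/\delta))$ for Gaussian noise. Its proof applies Gaussian concentration to a supremum without subtracting the mean. Theorem 3.1 shows that, for polynomial rewards on the ball, this rate can be attained at constant confidence if and only if $d$ stays bounded.

## 4 AN ALGORITHM FOR ARBITRARY DECISION SETS

We use a scheme of Maiti et al. [2026]: split the decision set into about $f$ parts, nominate the empirical maximizer of each part, and compare the nominees by Median Elimination. The regression then has to be accurate only on the part that contains the optimum. Our task is to find a partition whose parts all have small Gaussian width.

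### 4.1 LEAST SQUARES ON A VOLUMETRIC SPANNER

By Hazan and Karnin [2016], there are $m\le12f$ points $b_1,\dots,b_m\in\mathcal D$ such that every $\phi(s)$, $s\in\mathcal D$, is a combination of the $\phi(b_i)$ with a coefficient vector of norm at most $1$. Put
$$a(s)=[\phi(b_1),\dots,\phi(b_m)]^{+}\phi(s),$$
where $+$ denotes the pseudoinverse. Then $a:\mathbb R^d\to\mathbb R^m$ is a polynomial map of degree at most $p$. On $\mathcal D$, we have $|a|\le1$ and $g(s)=\sum_ia_i(s)g(b_i)$.

Sample each $b_i$ exactly $k$ times, let $\bar y$ be the vector of sample means, and put $\hat g(s)=\langle a(s),\bar y\rangle$. For $s\in\mathcal D$,
$$\hat g(s)-g(s)=k^{-1/2}\langle a(s),z\rangle,\qquad z\sim\mathcal N(0,I_m).\tag{1}$$

### 4.2 SPLITTING THE DECISION SET

Let $e(s)=(1,a(s))/|(1,a(s))|$. The next two results are proved in Appendix A.

**Lemma 4.1.** *For every integer $i\ge1$, a subset of $e(\mathbb R^d)$ whose pairwise distances exceed $2^{-i}$ has at most $f\exp(C\Gamma i)$ elements.*

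**Proposition 4.2.** *The set $\mathcal D$ has a partition into at most $f+1$ parts $\mathcal D'$, each satisfying $\mathbb E\sup_{s\in\mathcal D'}|\langle a(s),z\rangle|\le C\sqrt\Gamma$.*

### 4.3 DESCRIPTION AND ANALYSIS

**Algorithm 1**

1. Sample each $b_i$ exactly $k=\lceil C\varepsilon^{-2}(\Gamma+\ln(1/\delta))\rceil$ times, and form $\hat g$.
2. Nominate a maximizer of $\hat g$ on the closure of each part in Proposition 4.2.
3. Run Median Elimination on the nominees with accuracy $\varepsilon/2$ and error probability $\delta/2$. Return its output.

*Proof of Theorem 3.1, part 1.* Fix a maximizer of $g$, and let $\mathcal D'$ be its part. By (1), Proposition 4.2 and Gaussian concentration, with probability at least $1-\delta/2$,
$$\sup_{\mathcal D'}|\hat g-g|\le k^{-1/2}\big(C\sqrt\Gamma+\sqrt{2\ln(2/\delta)}\big)\le\varepsilon/4 .$$
The nominee of $\mathcal D'$ is then $\varepsilon/2$-optimal. With probability at least $1-\delta/2$, Median Elimination returns a nominee within $\varepsilon/2$ of the best one, using $Cf\varepsilon^{-2}\ln(1/\delta)$ samples [Even-Dar et al., 2002]. Step 1 uses at most $12fk$ samples. □

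The proof does not use the bound $|g|\le1$. If $\ln f$ is added to $\Gamma$ in step 1, a union bound over the parts gives accuracy $\varepsilon/4$ on all of $\mathcal D$. This is what VSBAI needs for its set-valued output. Since $\ln f=O(\Gamma)$ for $p\le d^{O(1)}$, VSBAI with this number of rounds is minimax optimal on the ball, among all adaptive algorithms, whenever $3\le p\le d^{O(1)}$.

## 5 LOWER BOUND ON THE UNIT BALL

The hard rewards consist of a narrow peak added to a random polynomial. The random polynomial acts as noise that repeated sampling cannot average away. It prevents the learner from following the faint tail of the peak to its centre.

### 5.1 A FEATURE HIDDEN IN A GAUSSIAN PARAMETER

Let $\psi$ map a probability space $(\mathcal U,\nu)$ measurably into the unit sphere of a Euclidean space, and suppose that
$$\int\psi\psi^{\mathrm T}d\nu\preceq I/n$$
for some $n>0$. Put $\kappa(u,u')=\langle\psi(u),\psi(u')\rangle$, and let $\|\kappa\|_j$ be its norm in $L^j(\nu\otimes\nu)$.

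A randomized learner adaptively chooses vectors $x_1,\dots,x_T$, observes $\langle\theta,x_t\rangle+\sigma\eta_t$, and returns a vector $\hat x$ with $|\hat x|\le1$. Its sampling effort is $W=\sigma^{-2}\sum_t|x_t|^2$. Let $G$ be a standard Gaussian vector, and let $u\sim\nu$ be independent of $G$. Under $\mathbb P_0$, the parameter is $\theta=G$. Under $\mathbb P_1$, it is $\theta=G+L\psi(u)$.

**Proposition 5.1.** *Let $L\ge1$ and $0<q\le1$. Suppose that one of the following holds.*

*(A) For every $u$, $\;\nu\{u':\kappa(u,u')>1/(8L^4)\}\le e^{-6L^2q}/(64L^8n)$.*

*(B) $W\le n$ always, and for every $x\in[L^{-2},q]$ there is an even $j\ge2$ with*
$$\big(2\|\kappa\|_{2j}/x\big)^j\le e^{-L^2x}/(12L^4n^2).$$

*Then, for every $m>0$,*
$$\mathbb P_1\big(\langle\hat x,\psi(u)\rangle^2>q\big)\le2\,\mathbb P_0(W>m)^{1/2}+\frac{2(\sqrt m+1)}{q\sqrt n}.$$

The proof is in Appendix B. It builds on the second moment method for spiked tensors [Montanari et al., 2015, Perry et al., 2020], and on the truncated likelihood ratios that Simchowitz et al. [2018] use for adaptive queries. The additional step is to control the correlation that an adaptive learner can create between the likelihood ratios of two different peaks.

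### 5.2 POLYNOMIAL FEATURES ON THE SPHERE

The homogeneous polynomials of degree $r\ge1$ on $\mathbb R^{d+1}$ form a space of dimension $f_r=\binom{d+r}{r}$. Let $\sqrt{f_r}\,\psi$ list an $L^2(\omega)$-orthonormal basis of it. Then $\int\psi\psi^{\mathrm T}d\omega=I/f_r$. By rotation invariance, $|\psi|=1$ on $\mathcal S$, and $\kappa(u,u')$ is a function $\kappa(\vartheta)$ of the angle between $u$ and $u'$. The following estimates are proved in Appendix C.

**Lemma 5.2.** *Let $\ell=\min\{d,r\}$. There is an absolute constant $\ell_0$ such that the following hold.*

1. *The map $\psi$ is $r$-Lipschitz for the geodesic distance, and $\|\kappa\|_{2j}\le(2rj/d)^{r/2}$ under $\omega\otimes\omega$ for all integers $j\ge1$.*
2. *If $\ell\ge\ell_0$, then $f_r\,\omega\{u':|\kappa(u,u')|>2e^{-\sqrt\ell}\}\le\ell^{-d/5}$ for every $u$.*
3. *If $d\ge\ell_0$, then $\kappa(\vartheta)\ge-1/2$ for $0\le\vartheta\le1/4$.*

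Part 2 explains the form of $\Gamma$. A peak occupies only a fraction $e^{-c\Gamma}$ of the volume $1/f_r$ that corresponds to one coefficient.

### 5.3 THE TWO TERMS OF THE LOWER BOUND

**Theorem 5.3.** *There is an absolute constant $d_0$ such that $N(\mathcal B,p,\varepsilon,\delta)\ge cf\Gamma/\varepsilon^2$ for all $d\ge d_0$, $p\ge3$, $\varepsilon\le1/200$ and $\delta\le1/10$.*

The proof is in Appendix D. The confidence term comes from a standard change of measure, which we include because our rewards are bounded.

**Lemma 5.4.** *Under the conditions of Theorem 3.1, $N(\mathcal B,p,\varepsilon,\delta)\ge cf\varepsilon^{-2}\ln(1/\delta)$.*

*Proof.* By Kiefer and Wolfowitz [1960], after a change of basis we have $|\phi|\le1$ on $\mathcal B$ and $\int\phi\phi^{\mathrm T}d\nu=I/f$ for some probability measure $\nu$ on $\mathcal B$. Hence $|\phi(u)|=1$ for $\nu$-almost every $u$.

Let $g_u=3\varepsilon\langle\phi(u),\phi(\cdot)\rangle$ and $E_u=\{\langle\phi(u),\phi(\hat s)\rangle\ge2/3\}$. Under $g_u$, the event $E_u$ has probability at least $1-\delta$. Under $g=0$, its probability averaged over $u\sim\nu$ is at most $9/(4f)\le3/4$.

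The KL divergence of the history under $g=0$ from the history under $g_u$ has $\nu$-average at most $9\varepsilon^2\,\mathbb E_{g=0}\tau/(2f)$. By data processing and convexity, this average is at least the Bernoulli divergence $\mathrm{kl}(3/4,1-\delta)\ge c\ln(1/\delta)$. □

Part 2 of Theorem 3.1 follows by combining these two results. When $d<d_0$, the quantity $\Gamma$ is bounded and Lemma 5.4 suffices.

## 6 QUADRATIC REWARDS

Condition (B) fails for $p=2$, and a faster algorithm does exist. Differences of rewards give noisy products of the Hessian with any chosen vector, so the learner can run a power iteration. Huang et al. [2021] use this idea to obtain a sample complexity of $\tilde O(d^2)$ times factors that depend on the accuracy and on an eigenvalue gap. The following bounds need no gap and are tight in all three parameters.

**Proposition 6.1.** *For $\varepsilon\le1/200$ and $\delta\le1/10$, we have $N(\mathcal B,2,\varepsilon,\delta)\le Cd^2\varepsilon^{-2}\ln(d/\delta)$. If $d$ exceeds an absolute constant, then also $N(\mathcal B,2,\varepsilon,\delta)\ge cd^2\varepsilon^{-2}\ln d$.*

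The proof is in Appendix E. Together with Lemma 5.4, it gives part 3 of Theorem 3.1.

## 7 CONCLUSION

We have found the minimax sample complexity of PAC identification for polynomial rewards on the ball, uniformly in degree and dimension. For $p\ge3$, the ball is a hardest decision set up to constants, and the cost per coefficient at constant confidence is $\varepsilon^{-2}d\ln(1+\min\{d,p\})$. Our results count samples only, and we make no claim that Algorithm 1 is computationally efficient. We have also not determined the joint dependence on $d$ and $p$ for other decision sets, such as the cube.

## A PROOFS FOR SUBSECTION 4.2

A hyperplane through the origin with a standard Gaussian normal separates unit vectors $y,y'$ with probability equal to their angle divided by $\pi$. This probability is at least $|y-y'|/\pi$.

*Proof of Lemma 4.1.* Write $t=2^{-i}$, and let $Y$ be the separated set.

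**The case $p<d$.** By Warren's bound [Warren, 1968], in its standard form allowing zero signs, $n\ge d$ polynomials of degree at most $p$ in $d$ variables have at most $(8epn/d)^d$ sign patterns. The half-spaces $\{z:\langle e(s),z\rangle>0\}$, $s\in\mathbb R^d$, therefore have VC dimension $v\le Cd\ln(1+p)$.

Distinct points of $Y$ give half-spaces whose symmetric difference has Gaussian measure at least $t/\pi$. The packing bound of Haussler [1995] gives $|Y|\le e(v+1)(2e\pi/t)^v\le\exp(C\Gamma i)$.

**The case $p\ge d$.** We use the slicing argument of Vitushkin and Ivanov (see Yomdin and Comte [2004]), with Gaussian hyperplanes so that the constants do not depend on $m$.

Let $z_1,\dots,z_{d+1}$ be independent standard Gaussian vectors in $\mathbb R^{m+1}$. Put $X_0=\mathbb R^d$ and
$$X_j=\{s\in\mathbb R^d:\langle e(s),z_1\rangle=\dots=\langle e(s),z_j\rangle=0\}.$$
Each $X_j$ is defined by polynomial equations of degree at most $p$, so it has at most $(2p)^d$ connected components [Milnor, 1964]. These are semialgebraic and hence path-connected.

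Moreover, $X_{d+1}$ is almost surely empty. Indeed, the tuples $(s,z_1,\dots,z_{d+1})$ with $s\in X_{d+1}$ form a smooth manifold of dimension $d+(d+1)m$, so their projection to $\mathbb R^{(d+1)(m+1)}$ is a null set.

Fix $y\in Y$. Put $\varrho=t/(2d+2)$ and $O_j=\{s:|e(s)-y|\le j\varrho\}$. Let $\alpha_j$ be the probability that $X_j$ meets $O_j$. Let $\beta_j(y)$ be the probability that some component of $X_j$ lies inside $O_{d+1}$. We claim that
$$\alpha_{j+1}\ge(\varrho/\pi)\,(\alpha_j-\beta_j(y)),\qquad 0\le j\le d.\tag{2}$$

Condition on $z_1,\dots,z_j$. Suppose that $s\in X_j\cap O_j$ and that no component of $X_j$ lies inside $O_{d+1}$. Some path in $X_j$ then starts at $s$ and leaves $O_{d+1}$. Stop it at the first point $s'$ with $|e(s')-e(s)|=\varrho$. The stopped path lies in $O_{j+1}$. With probability at least $\varrho/\pi$, the function $\langle e(\cdot),z_{j+1}\rangle$ has opposite signs at its ends, and the path meets $X_{j+1}$. This proves (2).

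Since $\alpha_0=1$ and $\alpha_{d+1}=0$, we obtain $1\le\sum_{j=0}^d(\pi/\varrho)^j\beta_j(y)$. The sets $O_{d+1}$ for distinct $y\in Y$ are disjoint, so $\sum_y\beta_j(y)\le(2p)^d$. Summing over $y$ and using $f\ge(p/d)^d$ gives
$$|Y|\le(d+1)\big(4\pi(d+1)p/t\big)^d\le f\,(d+1)\big(4\pi d(d+1)/t\big)^d\le f\exp(C\Gamma i).\qquad\square$$

*Proof of Proposition 4.2.* Let $i_*=\lceil\log_2f\rceil$. For $1\le i\le i_*$, let $Y_i$ be a maximal subset of $e(\mathcal D)$ with pairwise distances exceeding $2^{-i}$, and let $Y_0=\{0\}$. Form a tree by linking each point of $Y_i$ to a nearest point of $Y_{i-1}$. Such a link has length at most $2^{1-i}$. Assign each $s\in\mathcal D$ to a point of $Y_{i_*}$ within $1/f$ of $e(s)$.

List $Y_{i_*}$ in depth-first order. Along the list, the ancestor at level $i$ changes fewer than $|Y_i|$ times. For each $i$, cut the list at every $M_i$-th such change, where $M_i=\lceil2^i|Y_i|/f\rceil$. By Lemma 4.1, $M_i\le\exp(C\Gamma i)$.

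There are at most $\sum_if2^{-i}\le f$ cuts. They split $\mathcal D$ into at most $f+1$ parts, each with at most $M_i$ ancestors at level $i$. For a standard Gaussian vector $z'=(z_0,z)\in\mathbb R^{m+1}$, summing the maxima over the links at each level gives
$$\mathbb E\sup_{s\in\mathcal D'}|\langle e(s),z'\rangle|\le\sum_{i\ge1}2^{1-i}\sqrt{2\ln(2M_i)}+\frac{\sqrt{12f+1}}{f}\le C\sqrt\Gamma .$$
Finally, $|\langle a(s),z\rangle|\le\sqrt2\,|\langle e(s),z'\rangle|+|z_0|$ on $\mathcal D$. □

## B PROOF OF PROPOSITION 5.1

The bound is trivial if $n<1$, so assume $n\ge1$.

**Step 1: stopped likelihood ratios.** Let $\mathcal F_t$ be generated by the learner's randomness and the first $t$ observations. Under $\mathbb P_0$, the law of $G$ given $\mathcal F_t$ is $\mathcal N(\bar G_t,I-V_t)$, where
$$V_t=I-\Big(I+\sigma^{-2}\sum_{i\le t}x_ix_i^{\mathrm T}\Big)^{-1}.$$
The matrix $V_t$ is $\mathcal F_{t-1}$-measurable, and
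$$0\preceq V_{t-1}\preceq V_t\preceq I,\qquad\operatorname{tr}(V_t-V_{t-1})\le|x_t|^2/\sigma^2.\tag{3}$$
The likelihood ratio on $\mathcal F_t$ of $\theta=G+a$ against $\theta=G$ is the martingale
$$Z_t[a]=\mathbb E_0\big[e^{\langle a,G\rangle-|a|^2/2}\mid\mathcal F_t\big]=\exp\big(\langle a,\bar G_t\rangle-a^{\mathrm T}V_ta/2\big).$$
It satisfies
$$Z_t[a]\,Z_t[a']=Z_t[a+a']\exp(a^{\mathrm T}V_ta').\tag{4}$$

Put $v_t(u)=\psi(u)^{\mathrm T}V_t\psi(u)$, and let $\tau_u$ be the last $t\le T$ with $v_t(u)\le q$. This is a stopping time because $v_t(u)$ is nondecreasing and predictable. Put $Z_u=Z_{\tau_u}[L\psi(u)]$. By (4) and optional stopping, for every integer $j\ge1$,
$$\mathbb E_0Z_u^j\le e^{j(j-1)L^2q/2}.\tag{5}$$
If $E$ is an event whose section $E_u$ lies in $\mathcal F_{\tau_u}$ for each $u$, then
$$\mathbb P_1(E)=\mathbb E_0\int Z_u1_{E_u}\,d\nu(u).\tag{6}$$

**Step 2: pairs of peaks.** For a function $H$ of $u$, $u'$ and the history, write
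$$Q(H)=\mathbb E_0\iint H\,Z_uZ_{u'}\,d\nu(u)\,d\nu(u').$$
Let $\rho=\min\{\tau_u,\tau_{u'}\}$ and $\gamma=\psi(u)^{\mathrm T}V_\rho\psi(u')$. By Cauchy–Schwarz, $|\gamma|\le q$.

After time $\rho$, one of the two stopped martingales is constant. Hence (4) gives
$$\mathbb E_0[Z_uZ_{u'}\mid\mathcal F_\rho]=Z_\rho[L\psi(u)+L\psi(u')]\,e^{L^2\gamma}.$$
For every $h\ge0$ that depends only on $(u,u')$, it follows that
$$Q\big(he^{-L^2\gamma}\big)=\iint h\,d\nu\,d\nu.\tag{7}$$

We will show that
$$Q(1)\le4,\qquad Q(\kappa^2)\le4/n.\tag{8}$$
The matrix $\int\psi\psi^{\mathrm T}d\nu$ has trace $1$ and operator norm at most $1/n$, so $\iint\kappa^2\le1/n$. By (7), the event $\{\gamma\le L^{-2}\}$ contributes at most $e$ to $Q(1)$ and at most $e/n$ to $Q(\kappa^2)$. It remains to bound the contributions of $F=\{\gamma>L^{-2}\}$ by $1$ and $1/n$. Put $\xi=1/(2L^2)$.

**Step 3: the bound under (A).** Fix $u$ and the history. For $t'\le t$, (3) gives
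$$|(V_t-V_{t'})\psi(u)|^2\le v_t(u)-v_{t'}(u).$$
Group the times by the value of $\lfloor v_t(u)/\xi^2\rfloor$, and choose one vector $a=V_t\psi(u)$ from each group. There are at most $2/\xi^2$ chosen vectors, each of norm at most $1$. On $F$, one of them satisfies $\langle a,\psi(u')\rangle>\xi$.

For such a vector, suppose that $u_1,\dots,u_k\in\{\langle a,\psi\rangle>\xi\}$ have pairwise $\kappa\le\xi^2/2$. Then
$$k^2\xi^2\le\Big|\sum_i\psi(u_i)\Big|^2\le k+k^2\xi^2/2,$$
so $k\le2/\xi^2$. A maximal such family covers $\{\langle a,\psi\rangle>\xi\}$ by the sets $\{\kappa(u_i,\cdot)>1/(8L^4)\}$. Since $4/\xi^4=64L^8$, condition (A) yields
$$(\mathbb P_0\otimes\nu\otimes\nu)(F)\le e^{-6L^2q}/n .$$
By (5), $\mathbb E_0Z_u^2Z_{u'}^2\le e^{6L^2q}$. For $h=1$ or $h=\kappa^2$, Cauchy–Schwarz now gives $Q(h1_F)\le(n^{-1}\iint h^2)^{1/2}$. As $h^2\le h$, this proves (8).

**Step 4: the bound under (B).** We may assume $q\ge L^{-2}$, since otherwise $F$ is empty. Let $\chi=Q(e^{L^2\gamma})$, which is finite. We derive an inequality that bounds $\chi$ in terms of $\sqrt\chi$.

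For even $j$, Cauchy–Schwarz and (7) give
$$Q(\kappa^j)\le Q\big(\kappa^{2j}e^{-L^2\gamma}\big)^{1/2}\sqrt\chi=\|\kappa\|_{2j}^j\sqrt\chi.\tag{9}$$
Fix the history, and put $Y=\int Z_u\psi(u)^{\otimes j}d\nu$. Since $0\preceq V_t^{\otimes j}\preceq I$, for every $t$ we have
$$\iint\big(\psi(u)^{\mathrm T}V_t\psi(u')\big)^jZ_uZ_{u'}\,d\nu\,d\nu=\langle Y,V_t^{\otimes j}Y\rangle\le|Y|^2=\iint\kappa^jZ_uZ_{u'}\,d\nu\,d\nu.\tag{10}$$

Group the times by $\lfloor\operatorname{tr}V_t/\xi\rfloor$, and choose one time from each group. There are at most $3L^2n$ groups, and they do not depend on $u$ or $u'$. Matrices in the same group differ by at most $\xi$ in operator norm. Thus, if $\gamma>x\ge L^{-2}$, some chosen time has $\psi(u)^{\mathrm T}V_t\psi(u')>x/2$. By (9), (10) and (B), for $x\in[L^{-2},q]$,
$$Q(\gamma>x)\le3L^2n\,\big(2\|\kappa\|_{2j}/x\big)^j\sqrt\chi\le\frac{e^{-L^2x}\sqrt\chi}{4L^2n}.\tag{11}$$

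By (7), the complement of $F$ contributes at most $e^2$ to $\chi$. Therefore
$$\chi\le e^2+e\,Q(F)+\int_{L^{-2}}^qL^2e^{L^2x}Q(\gamma>x)\,dx\le e^2+\tfrac12\sqrt\chi ,$$
so $\sqrt\chi\le3$. Now (11) gives $Q(F)\le1/n$, which proves (8).

**Step 5: conclusion.** The event $E_u=\{\tau_u<T\}\cup\{\langle\hat x,\psi(u)\rangle^2>q\}$ belongs to $\mathcal F_{\tau_u}$. With $A=V_T+\hat x\hat x^{\mathrm T}$,
$$1_{E_u}\le1_{\{W>m\}}+q^{-1}1_{\{W\le m\}}\,\psi(u)^{\mathrm T}A\psi(u).$$
On $\{W\le m\}$, (3) gives $|A|\le\sqrt m+1$. Also,
$$\mathbb E_0\Big(\int Z_u\,d\nu\Big)^2=Q(1),\qquad\mathbb E_0\Big|\int Z_u\psi(u)\psi(u)^{\mathrm T}d\nu\Big|^2=Q(\kappa^2).$$
The proposition follows from (6), (8) and Cauchy–Schwarz. □

## C PROOF OF LEMMA 5.2

Summing the zonal harmonics of degrees $r,r-2,\dots$ gives
$$\kappa(\vartheta)=C_r^{((d+1)/2)}(\cos\vartheta)\big/C_r^{((d+1)/2)}(1),$$
a normalized Gegenbauer polynomial. We use two classical facts about it [Szegő, 1975, Chapter IV]. With $\Lambda=r(r+d+1)$,
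$$\kappa''+(d+1)\cot\vartheta\;\kappa'+\Lambda\kappa=0,\qquad\kappa(\vartheta)=\mathbb E(\cos\vartheta+\mathrm i\,\zeta\sin\vartheta)^r,\tag{12}$$
where $\zeta$ is a coordinate of a uniform unit vector in $\mathbb R^{d+2}$.

*Part 1.* The squared speed of $\psi$ along a unit-speed geodesic is $-\kappa''(0)=\Lambda/(d+2)\le r^2$.

A coordinate of a uniform unit vector in dimension at least $d$ has $2k$-th moment at most $(k/d)^k$. By (12) and the inequalities of Jensen and Minkowski,
$$\|\kappa\|_{2j}^{2j}\le\mathbb E(\cos^2\vartheta+\zeta^2)^{rj}\le(2rj/d)^{rj}.$$

*Part 2.* While $\kappa$ remains positive, the function $w=-\kappa'/\kappa$ satisfies
$$w'=\Lambda+w^2-(d+1)w\cot\vartheta,$$
and $w\sim\Lambda\vartheta/(d+2)$ near $0$. Consider the angles in $(0,\pi/2)$ with
$$\tan\vartheta<(d+1)/(2\sqrt\Lambda).\tag{13}$$
On this interval, $w'>0$ when $w=0$, and $w'<0$ when $w=\sqrt\Lambda$. Hence $0<w<\sqrt\Lambda$ and $\kappa>0$ throughout it.

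Since $\cot\vartheta\le1/\vartheta$, we also have $(\vartheta^{d+1}w)'\ge\Lambda\vartheta^{d+1}$, and so $w\ge\Lambda\vartheta/(d+2)$. Under (13), therefore,
$$\kappa^2+\kappa'^2/\Lambda\le2\kappa^2\le2\exp\big(-\Lambda\vartheta^2/(d+2)\big).$$
By (12), the left side is nonincreasing on $(0,\pi/2]$. Also, $|\kappa(\pi-\vartheta)|=|\kappa(\vartheta)|$.

Define $\vartheta_0$ by $\Lambda\vartheta_0^2=2(d+2)\sqrt\ell$. Then $\vartheta_0^2\le2/\sqrt\ell$. For large $\ell$, we have $\tan\vartheta_0\le2\vartheta_0$ and $32(d+2)\sqrt\ell<(d+1)^2$, so $\vartheta_0$ satisfies (13). It follows that $|\kappa|\le2e^{-\sqrt\ell}$ on $[\vartheta_0,\pi-\vartheta_0]$.

The two remaining caps have total measure at most $\vartheta_0^d$, because $\int_0^\pi\sin^{d-1}\ge2/d$. Using $f_r\le(e(r+d)/d)^d$, we obtain, for large $\ell$,
$$f_r\vartheta_0^d\le\Big(C\sqrt\ell\;\frac{r+d}{rd}\Big)^{d/2}\le\big(C/\sqrt\ell\big)^{d/2}\le\ell^{-d/5}.$$

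*Part 3.* If $r\le d$, the right side of (13) is at least $1/\sqrt8>\tan(1/4)$, so $\kappa>0$ on $[0,1/4]$. If $r>d$, then $\ell=d\ge\ell_0$. In that case $\kappa>0$ on $[0,\vartheta_0]$, and $|\kappa|\le2e^{-\sqrt\ell}\le1/2$ on $[\vartheta_0,\pi/2]$. □

## D PROOF OF THEOREM 5.3

Here $o(1)$ tends to zero as $d\to\infty$, uniformly in all other parameters. Write $\ell=\min\{d,p\}$.

**Step 1: a partition of unity.** On all of $\mathcal S$, the available bound for a Gaussian polynomial is of order $\sqrt{d\ln p}$. This is too large when $p$ is very large compared with $d$. In that case we patch together independent polynomials, each of which needs to be controlled only near one small box.

If $p\le d^{10}$, let $r=p$ and $h=1$. Use a single box $K_1=\mathbb R^{d+1}$ with weight $w_1=1$.

If $p>d^{10}$, put
$$b=\lfloor p/(d(d+1))\rfloor,\qquad r=p-(d+1)b,\qquad h=d^2/b .$$
The Jackson kernel is an even probability density on $[-\pi,\pi]$ that is a trigonometric polynomial of degree at most $b$ and has first absolute moment at most $C/b$. Let $\zeta_1,\dots,\zeta_{d+1}$ be independent with this density. For $u\in\mathcal S$, define $\tilde u_l=\cos(\arccos u_l+\zeta_l)$. Then
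$$\mathbb E\sum_l|\tilde u_l-u_l|\le Ch/d.\tag{14}$$
Let the $K_i$ be the boxes of a shifted grid of side $h$ that meet $[-1,1]^{d+1}$, and put $w_i(u)=\mathbb P(\tilde u\in K_i)$. Convolving an even function with the Jackson kernel gives an even trigonometric polynomial of degree at most $b$. Hence $w_i$ is a polynomial of degree at most $b$ in each coordinate.

In both cases, let $i(u)$ index the box containing $u$, and let $J$ be the number of boxes that meet $\mathcal S$. We have $\min\{d,r\}=\ell$ and $f_r\ge(r/p)^df\ge f/4$. For large $d$ and a suitable shift of the grid, the following hold.

- (a) On $\mathcal S$, $w_i\ge0$, $\sum_iw_i=1$ and $\sum_iw_i(u)\operatorname{dist}(u,K_i)\le h$.
- (b) $\int w_{i(u)}(u)\,d\omega=1-o(1)$.
- (c) $J/f_r=o(1)$.

These are immediate for a single box. For the grid, (a) follows from (14). A uniformly random shift separates $u$ from $\tilde u$ with probability at most $C/d$, again by (14), so some shift satisfies (b). For (c), cover $\mathcal S$ by $(C/h)^d$ balls of radius $h$, each of which meets at most $3^{d+1}$ boxes. This gives $J\le(Cp/d^4)^d$, whereas $f_r\ge(p/(2d))^d$.

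**Step 2: the rewards.** Let $\psi$ be the feature map of degree $r$ from subsection 5.2, and let $R=C_0\sqrt{d\ln\ell}$. Call a vector $\theta$ *regular for $i$* if
$$|\langle\theta,\psi(u)\rangle|\le R\,\big(1+\operatorname{dist}(u,K_i)/h\big)\quad\text{for all }u\in\mathcal S.$$
If the absolute constant $C_0$ is large enough, a standard Gaussian vector $G$ is regular for $i$ with probability $1-o(1)$, uniformly in $i$.

To see this, apply Lemma 5.2(1) and Dudley's bound. The expected supremum of $|\langle G,\psi\rangle|$ over a subset of $\mathcal S$ of diameter $\Delta$ is at most $C\sqrt{d\ln(2+r\Delta)}$. For $p\le d^{10}$, this is at most $R/2$ on all of $\mathcal S$. For $p>d^{10}$, we have $rh\le4d^4$, so it is at most $kR/2$ on $\{u:\operatorname{dist}(u,K_i)\le kh\}$ for each integer $k\ge1$. Gaussian concentration bounds the probability of irregularity by $\sum_{k\ge1}e^{-k^2R^2/8}$.

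Let $L=50R$, so that $L^2=Kd\ln\ell$ for an absolute constant $K$. Draw $u\sim\omega$, and put $\theta_{i(u)}=G+L\psi(u)$. For every other $i$, draw $\theta_i$ independently from the standard Gaussian law conditioned on being regular for $i$. For $s\in\mathcal B$, put $s^\pm=(s,\pm\sqrt{1-|s|^2})$ and
$$x^{(i)}(s)=\tfrac12\big(w_i(s^+)\psi(s^+)+w_i(s^-)\psi(s^-)\big),\qquad H(s)=\sum_i\langle\theta_i,x^{(i)}(s)\rangle .$$
Odd powers of the last coordinate cancel, so $H$ is a polynomial in $s$ of degree at most $p$. By (a), $\sum_i|x^{(i)}(s)|\le1$.

The reward is $g=2\varepsilon H/R$. Observing it amounts to observing $H$ with noise level $\sigma=R/(2\varepsilon)$. If $G$ is regular for $i(u)$, then (a) gives
$$\big|H(s)-L\langle x^{(i(u))}(s),\psi(u)\rangle\big|\le2R\quad\text{on }\mathcal B.\tag{15}$$
In that case $|g|\le104\varepsilon\le1$, so $g\in\mathcal G$.

Let $s_u$ consist of the first $d$ coordinates of $u$. With probability $1-o(1)$, we have $w_{i(u)}(u)\ge0.9$ by (b), and the angle between $s_u^+$ and $s_u^-$ is at most $1/4$. Lemma 5.2(3) then gives $\langle x^{(i(u))}(s_u),\psi(u)\rangle\ge0.2$, and so $H(s_u)\ge8R$ by (15).

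On the other hand, (15) gives $H(s)\le7R$ whenever $\langle x^{(i(u))}(s),\psi(u)\rangle\le0.1$. Such a decision has reward at least $2\varepsilon$ below that of $s_u$. For every $q\le1/100$, therefore,
$$\mathbb P(\hat s\text{ is }\varepsilon\text{-optimal})\le\mathbb P\big(\langle x^{(i(u))}(\hat s),\psi(u)\rangle^2>q\big)+o(1).\tag{16}$$

**Step 3: the hypotheses of Proposition 5.1.** Consider an algorithm that takes $T=\lfloor\alpha f_r\sigma^2\rfloor$ samples, where $\alpha\le1$ is chosen below. Condition on $i(u)=i$, and regard the other vectors $\theta_{i'}$ as internal randomness of the learner. This is the setting of subsection 5.1 with
$$x_t=x^{(i)}(s_t),\qquad\nu=\omega(\cdot\mid K_i),\qquad n=n_i:=f_r\,\omega(K_i).$$
The efforts $W_i=\sigma^{-2}\sum_t|x^{(i)}(s_t)|^2$ satisfy $\sum_iW_i\le\alpha f_r$.

Put $\xi_p=(100K\ln p)^{-3}$, let $p_0\ge\ell_0$ be a large absolute constant, and set
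$$q=\min\{1/100,\;1/(60K),\;\xi_{p_0}\}.$$

*If $p>d^{1/10}$, then (A) holds.* For large $d$, we have $2e^{-\sqrt\ell}\le1/(8L^4)$. Lemma 5.2(2) gives
$$n_i\,\nu\{\kappa(u,\cdot)>1/(8L^4)\}\le\ell^{-d/5}\le\ell^{-d/10}/(64L^8)\le e^{-6L^2q}/(64L^8).$$

*If $3\le p\le d^{1/10}$, then (B) holds.* Here $r=\ell=p$, $\nu=\omega$, $W\le n=f$, and $\ln(12L^4n^2)\le Cd^{1/10}\ln d$. Let $x\in[L^{-2},q]$.

Suppose first that $x\le\xi_p$. Let $j$ be the largest even integer not exceeding $d(x/2)^{2/p}/(2ep)$. Since $x\ge L^{-2}$, we have $dx^{2/3}\ge d^{1/4}$ for large $d$, and hence $j\ge2$. Lemma 5.2(1) gives
$$\big(2\|\kappa\|_{2j}/x\big)^j\le e^{-pj/2}\le\exp(-dx^{2/3}/50).$$
Both $L^2x$ and $\ln(12L^4n^2)$ are at most $dx^{2/3}/100$, as required.

Suppose next that $x>\xi_p$, which forces $p>p_0$. Let $j$ be the smallest even integer that is at least $d\ln p/\sqrt p$. If $p_0$ is large enough, Lemma 5.2(2) gives
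$$\|\kappa\|_{2j}^{2j}\le\big(2e^{-\sqrt p}\big)^{2j}+p^{-d/5}\le2p^{-d/5},$$
and we also have $(2/x)^j\le(2/\xi_p)^j\le p^{d/100}$. Thus $(2\|\kappa\|_{2j}/x)^j\le\sqrt2\,p^{-9d/100}$. This suffices for large $d$, since $e^{L^2x}\le p^{d/60}$.

**Step 4: conclusion.** Let $\mathbb P_{0,i}$ be the null law in the experiment for box $i$. Let $\mathbb E_*$ denote expectation when there is no peak and every $\theta_i$ is conditioned to be regular. For boxes of positive measure, put $m_i=\sqrt\alpha\,n_i$. Conditioning $G$ on regularity and applying Markov's inequality gives
$$\sum_i\omega(K_i)\,\mathbb P_{0,i}(W_i>m_i)\le o(1)+\sum_i\frac{\mathbb E_*W_i}{\sqrt\alpha\,f_r}\le\sqrt\alpha+o(1).$$
By (c), we also have $\sum_i\omega(K_i)/\sqrt{n_i}\le\sqrt{J/f_r}=o(1)$.

Averaging Proposition 5.1 over the boxes now bounds the right side of (16) by
$$2\alpha^{1/4}(1+1/q)+o(1).$$
This is less than $1/2$ if $\alpha$ is a small absolute constant and $d$ is large.

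Suppose that an $(\varepsilon,\delta)$-PAC algorithm had $\sup_{\mathcal G}\mathbb E_g\tau\le T/4$. Truncate or pad it to exactly $T$ samples. Since $g\in\mathcal G$ with probability $1-o(1)$, it would succeed with probability at least $1-\delta-1/4-o(1)>1/2$. This is a contradiction. Hence $N\ge T/4\ge cf\Gamma/\varepsilon^2$. □

## E PROOF OF PROPOSITION 6.1

**Upper bound.** If $\ln(1/\delta)>d$, part 1 of Theorem 3.1 suffices. Otherwise, it is enough to find a $C\varepsilon$-optimal point with probability $1-C\delta$, since $\varepsilon$ and $\delta$ can then be rescaled.

Write $g(s)=g(0)+\langle b,s\rangle+s^{\mathrm T}Ms$ with $M$ symmetric. As $|g|\le1$ on $\mathcal B$, we have $|b|\le1$ and $\|M\|_{\mathrm{op}}\le2$. For $s\in\mathcal B$ and a coordinate vector $e_i$,
$$g\big((s+e_i)/2\big)-g\big((s-e_i)/2\big)=b_i+(Ms)_i .$$
Using this at $s$ and at $0$, we obtain from $4d$ samples either $Ms+\mathcal N(0,4I)$ or $\nabla g(s)+\mathcal N(0,10I)$. Put
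$$h=\varepsilon/(20d),\qquad T=\lceil100\,d\,\varepsilon^{-2}\ln(3d/\delta)\rceil .$$

*The top eigenvalue.* Let $\lambda$ be the largest eigenvalue of $M$, with unit eigenvector $v$. We run Oja's iteration with three columns; see Allen-Zhu and Li [2017] for its gap-free analysis in streaming PCA. Start from a uniformly random $X_0\in\mathbb R^{d\times3}$ with $|X_0|=1$, and put
$$Y_t=X_t+h(MX_t+\Xi_t),\qquad X_{t+1}=Y_t/|Y_t|,$$
where the noise $\Xi_t$ has independent $\mathcal N(0,4)$ entries. Let $a_t=X_t^{\mathrm T}v\in\mathbb R^3$ and $r_t=\operatorname{tr}(X_t^{\mathrm T}MX_t)$. Both
$$\frac1{|a_t|}\prod_{i<t}\frac{1+h\lambda}{|Y_i|}\qquad\text{and}\qquad\prod_{i<t}|Y_i|^2e^{-2hr_i-16h^2d}$$
are supermartingales. For the first, use $|Y_t|a_{t+1}=(1+h\lambda)a_t+h\Xi_t^{\mathrm T}v$ and the fact that $1/|a|$ is superharmonic on $\mathbb R^3$. For the second, the conditional mean of $|Y_t|^2$ is at most $1+2hr_t+16h^2d$.

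We have $\mathbb E|a_0|^{-2}=3d-2$ and $|a_T|\le1$. Markov's inequality, applied to both processes, gives with probability at least $1-2\delta$
$$T\ln(1+h\lambda)\le h\sum_{t<T}r_t+8h^2dT+2\ln(3d/\delta).$$
Since $\ln(1+h\lambda)\ge h\lambda-4h^2$, the average of the $r_t$ is at least $\lambda-\varepsilon$.

The matrix $T^{-1}\sum_{t<T}X_tX_t^{\mathrm T}$ has trace $1$. Draw a unit eigenvector $w$ of it with probability equal to its eigenvalue. Then $w^{\mathrm T}Mw\ge\lambda-2\varepsilon$ with probability at least $1/2$. Make $\lceil\log_2(1/\delta)\rceil$ such draws, and estimate each
$$w^{\mathrm T}Mw=\tfrac12\big(g(w)+g(-w)\big)-g(0)$$
to within $\varepsilon$. This takes $C\varepsilon^{-2}\ln^2(1/\delta)\le CT$ samples. Keep the vector $w$ with the largest estimate $z$, and put $\hat\lambda=\max\{0,z+3\varepsilon\}$. With probability $1-C\delta$, we have $\hat\lambda\ge\lambda$, and either $\hat\lambda=0$ or $\hat\lambda\le w^{\mathrm T}Mw+4\varepsilon$.

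*A concave problem.* As in Ho-Nguyen and Kılınç-Karzan [2017], consider $\tilde g(s)=g(s)+\hat\lambda(1-|s|^2)$. It is concave, dominates $g$ on $\mathcal B$, and equals $g$ on the boundary. Run $T$ steps of projected gradient ascent with step $h$ and noisy gradients $\nabla_t=\nabla\tilde g(s_t)+\zeta_t$. For a maximizer $s^*$ of $\tilde g$,
$$\sum_t\langle\nabla_t,s^*-s_t\rangle\le\frac2h+\frac h2\sum_t|\nabla_t|^2 .$$
With probability $1-2\delta$, Gaussian tail bounds give $\sum_t|\nabla_t|^2\le CdT$ and $\sum_t\langle\zeta_t,s_t-s^*\rangle\le C\sqrt{T\ln(1/\delta)}$. By concavity, the average iterate $\bar s$ satisfies $\tilde g(\bar s)\ge\max_{\mathcal B}g-C\varepsilon$.

If $\hat\lambda=0$, return $\bar s$. Otherwise, the line $\bar s+tw$ meets the boundary at values $t_-\le0\le t_+$ with $|t_\pm|\le2$. One of them has $t\langle\nabla\tilde g(\bar s),w\rangle\ge0$, and at that point $g=\tilde g\ge\tilde g(\bar s)-16\varepsilon$. Estimate $g$ at both points to within $\varepsilon$, and return the better one. The total number of samples is at most $CdT$.

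**Lower bound.** Let $\psi(s)=d\binom d2^{-1/2}(s_is_l)_{i<l}$, and let $u$ be uniform on $\{\pm d^{-1/2}\}^d$. Then $|\psi|\le1$ on $\mathcal B$ and $|\psi(u)|=1$. We first show that, if $0\preceq V\preceq I$, $\operatorname{tr}V\le m$ and $1\le j\le m$, then
$$\mathbb P\big(\psi(u)^{\mathrm T}V\psi(u)>C_1mj/d^2\big)\le e^{-j}\tag{17}$$
for an absolute constant $C_1$.

We use Theorem 17 of Boucheron et al. [2003]. Let $\zeta$ be a Rademacher vector, and let $A$ range over a compact family of symmetric matrices with zero diagonal and operator norm at most $1$. Then $X=\sup_A\zeta^{\mathrm T}A\zeta$ satisfies
$$\mathbb P(X\ge\mathbb EX+t)\le\exp\Big(-\frac{t^2}{32\,\mathbb E\sup_A|A\zeta|^2+65t/3}\Big).$$
Take $\zeta=\sqrt d\,u$. For $|z|\le1$, let $A_z$ have off-diagonal entries $(V^{1/2}z)_{il}/2$. Then $X^2=\binom d2\psi(u)^{\mathrm T}V\psi(u)$ and $\mathbb EX^2\le m$. Bounding $\sup_z|A_z\zeta|^2$ by the sum over an orthonormal basis shows that its mean is at most $m/2$. The choice $t=23\sqrt{mj}$ gives (17).

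With probability $1-o(1)$, we have $\sup_{\mathcal B}|\langle G,\psi\rangle|\le R:=C\sqrt d$, by the usual bound on the norm of a Gaussian matrix. Put $L=50R$ and $\sigma=R/(2\varepsilon)$, and use the reward
$$g(s)=(2\varepsilon/R)\,\langle G+L\psi(u),\psi(s)\rangle .$$
On this event, $g\in\mathcal G$, and every $\varepsilon$-optimal $\hat s$ has $\langle\psi(\hat s),\psi(u)\rangle>1/10$.

Let $m=\alpha d$ and $k=\lfloor\frac12\log_2m\rfloor$. For $0\le i\le k$, put
$$T_i=i\lfloor m\sigma^2\rfloor,\qquad j_i=2^i\sqrt m,\qquad q_i=2C_1mj_i/d^2 .$$
Choose the absolute constant $\alpha$ so small that $L^2q_i\le j_i/2$ and $q_k\le1/100$. Consider an algorithm that takes $T_k$ samples. In the notation of Appendix B, the event $\{\langle\psi(\hat s),\psi(u)\rangle^2>q_k\}$ is covered by the events
$$E_i=\{v_{T_{i-1}}(u)\le q_{i-1},\;v_{T_i}(u)>q_i\},\qquad1\le i\le k,$$
together with
$$E_*=\{v_{T_k}(u)\le q_k,\;\langle\psi(\hat s),\psi(u)\rangle^2>q_k\}.$$

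Under $\mathbb P_0$, the history is independent of $u$. Applying (17) to $V_{T_i}-V_{T_{i-1}}$, whose trace is at most $m$ by (3), gives $\mathbb P_0(E_i)\le e^{-j_i}$. Applying it to $\psi(\hat s)\psi(\hat s)^{\mathrm T}$ gives $\mathbb P_0(E_*)\le e^{-j_k}$.

Each section of $E_i$ lies in $\mathcal F_{\tau_u}$ for the threshold $q=q_i$. By (5), (6) and Cauchy–Schwarz,
$$\mathbb P_1(E_i)\le e^{L^2q_i/2}e^{-j_i/2}\le e^{-j_i/4}.$$
The same argument with $q=q_k$ applies to $E_*$. These probabilities sum to $o(1)$, so the algorithm succeeds with probability $o(1)$. Truncating as at the end of Appendix D gives $N\ge T_k/4\ge cd^2\varepsilon^{-2}\ln d$. □
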